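# How Valuable Can a Small Dataset Be? On the Least Expected Diameter of Boolean Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected diameter of a dataset is the mean disagreement between two random hypotheses that are consistent with it. For halfspaces on $\{\pm1\}^n$, these can be drawn uniformly from the finite set of consistent functions, or by volume in weight space. We ask how small $k$ examples can make the expected diameter, and find that the two answers differ in order of magnitude. Under the volume distribution we determine the exact limit for $k\sim\alpha n$, $0\le\alpha<1$; it is $1/2$ whenever $k=o(n)$. Under the uniform distribution, $\Theta(n/\log n)$ examples are necessary and sufficient to reach any small constant. In particular, one dataset can be asymptotically perfect under one distribution and worthless under the other. For the lower bound, we show that for every dataset of size at most $cn/\log n$, the number of consistent halfspaces is proportional to the volume of the version space, up to a factor $2^{O(n)}$.

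## I. Introduction

Datasets of equal size can be very unequal in what they teach. Raviv, Jain and Bruck [1] quantify this by the *expected diameter*, which ranges from $0$ for a dataset that determines the hypothesis to $1/2$ for one that predicts nothing. For Boolean halfspaces they favor the uniform distribution $\mathcal H_{uni}$ on consistent functions, and use the volume distribution $\mathcal H_{vol}$ as a tractable surrogate.

This suggests an extremal question. How good is the best dataset of size $k$, and does the surrogate give the right answer? Since $k$ examples leave $n-k$ directions of the weight vector unconstrained, one expects $o(n)$ examples to be useless. This turns out to be true for $\mathcal H_{vol}$ and false for $\mathcal H_{uni}$.

*Our Contribution.* Let $\Delta_{vol}(n,k)$ and $\Delta_{uni}(n,k)$ be the least expected diameters of datasets with at most $k$ examples, and let $\Phi$ be the standard normal distribution function.

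- For $k/n\to\alpha<1$, we show that $\Delta_{vol}(n,k)\to2\Phi(t)\Phi(-t)$, where $t=\sqrt{\alpha/(1-\alpha)}$ (Section IV).
- In contrast, $\Delta_{uni}(n,k)=O(n^{-k/(100n)})$ for all $k\le n$. This tends to zero as soon as $k\gg n/\log n$ (Section V).
- The order $n/\log n$ is optimal: for $k\le c_0n/\log n$, $\Delta_{uni}(n,k)$ is at least an absolute positive constant (Section VI).

The last result is the hardest. It requires counting the halfspaces in an arbitrary version space, whose relative volume can be $2^{-\Omega(k^2)}$. The counting arguments are given in the appendices.

## II. Preliminaries

A *halfspace* is a function $h(x)=\operatorname{sign}(w\cdot x)$ on $\{\pm1\}^n$, where $w\cdot x\neq0$ for all $x$ in the cube. The distance $d(f,g)$ is the fraction of the cube on which $f\ne g$. For a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^k$, the set $\mathcal H=\mathcal H(\mathcal D)$ of consistent halfspaces is always assumed nonempty. With $\mathbb B$ the open unit ball, put
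$$K=\{w:y_i\,w\cdot x_i>0\ \ \forall i\},\qquad \mathcal V=K\cap\mathbb B,\qquad v=\frac{\operatorname{Vol}\mathcal V}{\operatorname{Vol}\mathbb B},\qquad T=\frac{2^{n^2}}{n!}.$$
The distribution $\mathcal H_{uni}$ is uniform on $\mathcal H$, and $\mathcal H_{vol}$ is induced by a uniform $w\in\mathcal V$. The corresponding values of $\mathbb E\,d(h_1,h_2)$, for independent $h_1,h_2$, are $D_{uni}(\mathcal D)$ and $D_{vol}(\mathcal D)$.

Throughout, $n$ is large, $\log$ has base 2, and $c,C$ are positive absolute constants that may change between occurrences. We write $P_E$ for orthogonal projection onto $E$, and $\mathbf 1$ for the all-ones vector.

### A. Why Should Counting and Volume Differ?

Suppose that the data force one weight to exceed the sum of $k$ positive weights. Under $\mathcal H_{vol}$ these $k$ weights shrink, at a cost of roughly $k^{-k/2}$ in volume, and the remaining weights stay free. Under $\mathcal H_{uni}$ there is another option. A few weights can become huge and cancel on a subcube, on which the others define an arbitrary halfspace. This costs only $2^{-O(n)}$ in the count, so it wins when $k\log k\gg n$. The resulting functions are close to functions of few variables, which a few more examples identify. Section V makes this precise.

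### B. Previous Work

The expected diameter also appears in active learning [2]. Diameter zero means that the dataset is a specifying set, which requires at least $n$ examples [3], [4], and $(2+o(1))n$ on average [5]. Volume-based learning curves for *random* examples are classical [6]. We know of no earlier bounds on the extremal quantities above for $k<n$.

Following Zuev [7], Kahn, Komlós and Szemerédi [8] showed that there are $2^{\pm O(n)}T$ halfspaces, and Xie [5] recently found the asymptotic count with polynomially small relative error. Such global counts do not control cones of exponentially small volume. Theorem 3 extends the estimate of [8] to every version space of at most $c_0n/\log n$ examples.

We borrow several ideas. Counting flats through Odlyzko's theorem [9] is from [7]. Exchanging random rows for lazy ones is from [8], and Tao and Vu [10] combined this with sumset estimates. For sums of dilates see [11]. Lemma 2 is Servedio's critical index argument [12]. The estimate (8) is in the spirit of no-gaps delocalization [13], and uses random rounding as in [14]. The relation between Chow parameters and weights in Appendix C is from [15].

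### C. Mathematical Background

*Random signs.* Below, $x$ is uniform on the cube, and a random sign matrix has independent rows distributed as $x$. A *lazy* vector $\tilde x$ has independent entries that equal $1$ and $-1$ with probability $1/16$ each, and $0$ otherwise. A vector $z$ is *$\eta$-regular* if $\|z\|_\infty\le\eta\|z\|$.

- **(B1)** (Berry–Esseen) If $z$ is an $\eta$-regular unit vector, then $z\cdot x$ is within $O(\eta)$ of $N(0,1)$ in Kolmogorov and Wasserstein-1 distance.
- **(B2)** (Erdős) If $s$ entries of $z$ exceed $t$ in modulus, then $\Pr(|z\cdot x-a|\le t)\le s^{-1/2}$ for all $a$.
- **(B3)** [17] If $V$ has codimension $q$, then $\Pr(\operatorname{dist}(x,V)^2\le q/4)$ and $\Pr(\operatorname{dist}(\tilde x,V)^2\le q/32)$ are at most $2e^{-cq}$. For $t\ge C$, a random sign matrix with at most $n$ rows has norm above $t\sqrt n$ with probability at most $e^{-ct^2n}$.
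- **(B4)** [9] With probability $1-o(1)$, the span of at most $n-10n/\ln n$ random cube points contains no cube points other than these and their negatives.

*Convex bodies.*

- **(B5)** [18] Every central $q$-dimensional section of $[-1,1]^n$ has volume at least $2^q$.
- **(B6)** [19], [20] A nonnegative affine function on a convex body in $\mathbb R^q$ is at most $q+1$ times its value at the centroid. If the body contains a ball of radius $b$, its uniform distribution has variance at least $b^2/(q+1)^2$ in every direction. A log-concave density on $\mathbb R^2$ with covariance $\Sigma$ is at most $C/\sqrt{\det\Sigma}$.

*Fourier analysis and sumsets.*

- **(B7)** (Esseen) Let $\psi(\theta)=\mathbb Ee^{2\pi i\theta Z}$. Then $\Pr(|Z-a|\le1)\le C\int_{-1}^1|\psi|$ for all $a$. If $\psi\ge0$, then $\Pr(|Z|\le1)\ge c\int_{-1}^1\psi$.
- **(B8)** (Weighted Balog–Szemerédi–Gowers, after Bourgain and Gamburd [21]) Let $\nu$ be a finitely supported symmetric probability measure on $\mathbb Z$ with $\|\nu*\nu\|_2\ge\|\nu\|_2/\kappa$, where $\kappa\ge1$. Put $\Lambda=(2\kappa)^C$. There is a set $\Gamma$ such that $|\Gamma|\le\Lambda/\|\nu\|_2^2$, some translate of $\Gamma$ has measure at least $1/\Lambda$, and $\Gamma+\Gamma$ is covered by at most $\Lambda$ translates of $\Gamma$.

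## III. Basic Relations

Let $R$ be the span of the $x_i$, and let $r=\dim R\le k$. Then $K=(K\cap R)+R^\perp$. The number $v$ is the Gaussian measure of $K$, and also the fraction of the unit ball of $R$ that lies in $K$.

**Lemma 1.** *If $1\le k\le n$, some $u^*\in R$ satisfies $\|u^*\|\le n^k$ and $y_i\,u^*\cdot x_i\ge1$ for all $i$. Hence $\mathcal V\cap R$ contains a ball of radius $n^{-k-1}$, and $v\ge n^{-k(k+1)}$.*

*Proof.* Take a vertex of the polyhedron in $R$ defined by these inequalities. Its squared norm is $\mathbf 1^\top G^{-1}\mathbf 1$, where $G$ is the Gram matrix of $r$ independent sign vectors. Since $\det G\ge1$, Hadamard's inequality bounds the diagonal of $G^{-1}$, and hence all its entries, by $n^{r-1}$. So $\|u^*\|^2\le r^2n^{r-1}\le n^{2k}$. The open ball of radius $n^{-1/2}$ about $u^*$ lies in $K$; scale it by $1/(2n^k)$. ∎

For each halfspace $h$, fix a vertex $w_h$ of the polyhedron $\{w:h(x)\,w\cdot x\ge1\ \forall x\}$. Then $Aw_h=\mathbf 1$ for some nonsingular $n\times n$ sign matrix $A$, and each of the $n!$ row orders of $A$ determines $h$. Thus, for every family $\mathcal F$ of halfspaces and a random sign matrix $A$,
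$$|\mathcal F|\le T\cdot\Pr(A\text{ is nonsingular and }Aw_h=\mathbf 1\text{ for some }h\in\mathcal F).\tag{1}$$

Let $w_L$ denote $w$ with its entries outside $L$ replaced by zero.

**Lemma 2.** *Let $0<\eta<1$, $m\in\mathbb N$ and $s=2m\lceil2\eta^{-2}\ln(3/\eta)\rceil<n$. For every $w$ there is a set $L$ with $|L|\le s$ such that either $w'=w-w_L$ is $\eta$-regular, or*
$$\Pr(|w_L\cdot x|\le2^m\|w'\|)\le2^{-m}.\tag{2}$$

*Proof.* Sort the entries by decreasing modulus, and put $\tau_i=\|(w_i,\dots,w_n)\|$ and $g=s/(2m)$. If no tail with $i\le s+1$ is regular, then $|w_i|>\eta\tau_i$ and $\tau_{i+1}\le e^{-\eta^2/2}\tau_i$ in this range. So $\tau_{i+g}<|w_i|/3$ whenever $i+g\le s+1$. The $2^m$ signed sums of $w_1,w_{1+g},\dots,w_{1+(m-1)g}$ are therefore separated by at least $|w_{1+(m-1)g}|>3^{m+1}\tau_{s+1}$. This gives (2) for $L=[s]$. ∎

To construct datasets, write $w(Z)=\sum_{i\in Z}w_i$ and $\theta=w([n])/2$. The point that equals $-1$ exactly on $Z$ has $w\cdot x=2(\theta-w(Z))$. An example is thus the same as an inequality $w(Z)<\theta$ or $w(Z)>\theta$. Both constructions below start with a set $S$ of $\beta$ coordinates and the $\beta+1$ examples
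$$0<\theta<w_i\qquad(i\in S).\tag{3}$$
We write $\sigma=w(S)$, which under (3) equals $\|w_S\|_1$.

## IV. The Least Diameter for the Volume Distribution

Let $k/n\to\alpha<1$ and $t=\sqrt{\alpha/(1-\alpha)}$. As in [1], the expected diameter is $(1-\mathbb E_xH(x)^2)/2$, where $H(x)=\mathbb E_hh(x)$. To sample from $\mathcal H_{vol}$, condition a standard Gaussian vector on $K$. The result is $u+g$, where $u\in K\cap R$, $\|u\|^2\sim\chi^2_r$, and $g$ is an independent standard Gaussian in $R^\perp$.

The variable $\|P_{R^\perp}x\|^2$ has mean $n-r$ and variance at most $2n$. Averaging over $g$ therefore gives, for all but an $o(1)$ fraction of $x$, uniformly in the dataset,
$$H(x)=\mathbb E_u\big[2\Phi\big(u\cdot x/\sqrt{n-r}\big)-1\big]+o(1).\tag{4}$$
Computing the Gaussian measure of a square in polar coordinates shows that
$$G(a):=(2\Phi(\sqrt a)-1)^2=\frac4\pi\int_0^{\pi/4}\big(1-e^{-a/(2\cos^2\varphi)}\big)\,d\varphi,$$
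so $G$ is increasing and concave. Since $\mathbb E(u\cdot x)^2=r$, two applications of Jensen's inequality yield
$$\mathbb E_xH(x)^2\le\mathbb E_{x,u}\,G\Big(\frac{(u\cdot x)^2}{n-r}\Big)+o(1)\le G(t^2)+o(1).$$

For $\alpha=0$ this is trivially attained. For $\alpha>0$, let $m=\lfloor\sqrt n\rfloor$ and $\beta=k-3m-2$. Choose disjoint $S,I\subseteq[n]\setminus\{1\}$ with $|I|=m$, and distinct $a,b\in S$. To (3) add the example $w(I\cup\{1\})>\theta$ and, for each $i\in I$, the three examples
$$\sigma+w_i>\theta,\qquad \sigma-w_a+w_i<\theta,\qquad \sigma-w_b+w_i<\theta.$$
These $k$ examples are consistent: take weights $1$ on $S$ and $1-\beta$ on $I$, take $w_1$ large, and use a spare coordinate to set $\theta=1/2$.

Since $\sigma\ge w_a+w_b+2\theta$, the examples force $\sigma/2<-w_i<\sigma$ on $I$, and so $w_1>m\sigma/2$. The space $R$ is spanned by $\mathbf 1$ and the unit vectors indexed by $S\cup I\cup\{1\}$, so $r=k-2m$. A vector $u\in K\cap R$ is constant on the other $\Omega(n)$ coordinates, and their sum is $O(u_1)$ in modulus because $0<\theta<\sigma$. Consequently $\|u-u_1e_1\|=O(u_1/\sqrt m)$, and $\|u/\sqrt n-\sqrt\alpha\,e_1\|\to0$ in probability. By (4), $H(x)=x_1(2\Phi(t)-1)+o(1)$ for almost all $x$. We have proved the following.

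**Theorem 1.** *If $k/n\to\alpha\in[0,1)$, then $\Delta_{vol}(n,k)\to2\Phi(t)\Phi(-t)$, where $t=\sqrt{\alpha/(1-\alpha)}$.*

## V. Sublinear Datasets for the Uniform Distribution

**Theorem 2.** *For all $k\le n$, $\Delta_{uni}(n,k)\le Cn^{-k/(100n)}$.*

*Proof.* Let $\beta=\lfloor k/2\rfloor$ and $m=\lfloor k\log n/(64n)\rfloor$. We may assume that $m$ exceeds a large constant, since otherwise the bound is trivial. Choose distinct coordinates $a_1,b_1,\dots,a_m,b_m$ outside $S$. Let $\mathcal D_0$ consist of (3) and the $2m$ examples
$$w(S\cup\{a_1,\dots,a_{i-1},b_i\})<\theta<w(\{a_i,b_i\})\qquad(i\in[m]).$$
They imply $w_{a_i}>\sigma+\sum_{l<i}w_{a_l}$. The signed sums of the $w_{a_i}$ are thus more than $2\sigma$ apart, so every consistent $w$ satisfies
$$\Pr(|w\cdot x|\le m\sigma)\le m2^{-m}.\tag{5}$$

*Step 1: many halfspaces are consistent.* Reserve two further coordinates $p,q\notin S$, and let $F\supseteq S$ consist of the remaining $n-2m-2$ coordinates. Start with any halfspace on $F$ whose weights on $S$ are positive. Choose $\theta$ satisfying (3), and then choose $w_{b_1},w_{a_1},w_{b_2},\dots$ in turn to satisfy the other examples. Choose $w_p+w_q$ so that $w([n])=2\theta$, and set $w_p-w_q=-\sum_i(w_{a_i}+w_{b_i})$.

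After a small perturbation to remove ties, this gives a consistent halfspace. Its restriction to $x_{a_i}=x_{b_i}=x_p=1$, $x_q=-1$ is the halfspace we started with. By [8] and symmetry under sign changes,
$$|\mathcal H(\mathcal D_0)|\ge2^{-\beta}C^{-n}\,2^{|F|^2}/|F|!\ge C^{-n}2^{-4mn}T.\tag{6}$$

*Step 2: almost all of them are close to functions of few variables.* Apply Lemma 2 to $w=w_h$ with $\eta=n^{-1/4}$, so that $s=O(\sqrt n\log^2n)$. Call $h\in\mathcal H(\mathcal D_0)$ *diffuse* if $w'$ is $\eta$-regular and $\|w'\|>\sigma$.

If $h(x)\ne\operatorname{sign}(w_L\cdot x)$, where $\operatorname{sign}0=1$, then both $|w_L\cdot x|$ and $|w\cdot x|$ are at most $|w'\cdot x|$. When $w'$ is not regular, apply (2) and Chebyshev's inequality. When $\|w'\|\le\sigma$, apply (5) and Hoeffding's inequality. In both cases, an $h$ that is not diffuse satisfies
$$d\big(h,\operatorname{sign}(w_L\cdot x)\big)\le(m+2)2^{-m}.\tag{7}$$

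We count the diffuse halfspaces by (1). If $Aw_h=\mathbf 1$, then $z=w'/\|w'\|$ is an $\eta$-regular unit vector with $\|z_S\|_1\le1$. Moreover, $Az$ lies in the span $V_L$ of $\mathbf 1$ and the columns of $A$ indexed by $L$.

Round the entries of $z$, independently and without bias, to adjacent multiples of $\eta/\sqrt n$. The result $\bar z$ has $\mathbb E\|A(z-\bar z)\|^2\le\eta^2n/4$, so some outcome has $\|A(z-\bar z)\|\le\eta\sqrt n$. Every outcome vanishes on $L$, has norm in $[1/2,2]$, and has entries of modulus at most $2\eta$.

The integer vector $\sqrt n\,\bar z/\eta$ has norm at most $2\sqrt n/\eta$, and its $\ell_1$ norm on $S$ is at most $2n$. The number of possible $\bar z$ is thus at most
$$e^{4n}\Big(\sum_{i\in\mathbb Z}e^{-\eta^2i^2}\Big)^{n-\beta}\cdot e^{2n}\Big(\sum_{i\in\mathbb Z}e^{-|i|}\Big)^{\beta}\le C^n\eta^{\beta-n}.$$

Fix $L$ and condition on its columns. The ball of radius $n$ in $V_L$ contains $Az$ and has a $1$-net of size at most $(3n)^{s+1}$. By (B1), $\mathbb Ee^{-(\bar z\cdot x-a)^2/\eta^2}\le C\eta$ for every $a$. Hence, for fixed $\bar z$ and a fixed net point $\xi$,
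$$\Pr(\|A\bar z-\xi\|\le2\eta\sqrt n)\le e^{4n}(C\eta)^n.$$
A union bound over $L,\bar z,\xi$ gives
$$\#\{\text{diffuse }h\}\le C^n\eta^\beta T\le C^n2^{-8mn}T.\tag{8}$$
By (6), at most a $2^{-n}$ fraction of $\mathcal H(\mathcal D_0)$ is diffuse.

*Step 3: identifying the function.* Draw $h$ uniformly from $\mathcal H(\mathcal D_0)$. Form $\mathcal D$ by adding $\ell=\lceil n^{3/4}\rceil$ independent uniform points labeled by $h$. Then $|\mathcal D|\le k$, and given $\mathcal D$, the function $h$ is uniform on $\mathcal H(\mathcal D)$.

Among the functions $\operatorname{sign}(z\cdot x)$ with at most $s$ nonzero weights, let $f_{\mathcal D}$ minimize the error on the new examples. This class induces $n^{O(s)}$ patterns on any $2\ell$ points. By uniform convergence [22, Ch. 6], the expected excess error of $f_{\mathcal D}$ is $O(\sqrt{s\log n/\ell})=O(n^{-1/9})$. The triangle inequality and (7) give
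$$\mathbb E\,D_{uni}(\mathcal D)\le2\,\mathbb E\,d(h,f_{\mathcal D})\le2(m+2)2^{-m}+O(n^{-1/9})\le Cn^{-k/(100n)}.$$
Some outcome $\mathcal D$ attains this bound. ∎

**Corollary 1.** *If $n/\log n\ll k\ll n$, there are datasets of size at most $k$ with $D_{uni}\to0$ and $D_{vol}\to1/2$.*

## VI. A Matching Lower Bound

Fix a sufficiently small absolute constant $0<c_0\le1/100$, and call a dataset *small* if $1\le k\le c_0n/\log n$.

Given a family $\mathcal F$ of halfspaces, call a sign matrix $B$ *tight* if $Bw_h=\mathbf 1$ for some $h\in\mathcal F$. Deleting rows preserves tightness. Let $\pi(\mathcal F)$ be the probability that a random $\lceil n/3\rceil\times n$ sign matrix is tight. The next three lemmas are proved in Appendices A, B and C.

**Lemma 3.** *Every small dataset satisfies $|\mathcal H|\ge C^{-n}vT$.*

**Lemma 4.** *For every small dataset and every $\mathcal F\subseteq\mathcal H$, we have $|\mathcal F|\le C^nvT\,\pi(\mathcal F)$.*

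**Lemma 5.** *For every $M>1$ there are $\delta>0$ and $s$ such that the following holds for large $n$. If all members of $\mathcal F$ depend on more than $s$ variables and lie within distance $\delta$ of one Boolean function $f$, then $\pi(\mathcal F)\le M^{-n}$.*

Since $\pi\le1$, the first two lemmas give the following.

**Theorem 3.** *Every small dataset satisfies $C^{-n}vT\le|\mathcal H|\le C^nvT$.*

This fails for $k\gg n/\log n$. Indeed, $\mathcal D_0$ with $m=1$ has $|\mathcal H|\ge C^{-n}T$ by (6). On the other hand, for a standard Gaussian vector $g$,
$$v\le\Pr(\|g_S\|_1<|g_{a_1}|)\le\mathbb E|g_{a_1}|^\beta/\beta!\le(C/\beta)^{\beta/2}.$$

**Theorem 4.** *There is an absolute constant $\delta_0>0$ such that, for every small dataset and every Boolean function $f$, at most a $2^{-n}$ fraction of $\mathcal H$ lies within distance $2\delta_0$ of $f$. In particular, $D_{uni}\ge\delta_0$.*

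*Proof.* Let $C$ be valid in Lemmas 3 and 4. Apply Lemma 5 with $M=4C^2$, and put $\delta_0=\delta/2$. The members of $\mathcal H$ near $f$ that depend on more than $s$ variables form at most a $4^{-n}$ fraction of $\mathcal H$. Only $n^{O(1)}$ functions depend on at most $s$ variables, whereas $|\mathcal H|\ge2^{n^2/2}$ by Lemmas 1 and 3. For the last assertion, condition on $h_1$ and take $f=h_1$. ∎

**Corollary 2.** *For every fixed $0<\delta<\delta_0$, the least size of a dataset with $D_{uni}\le\delta$ lies between $c_0n/\log n$ and $C\log(1/\delta)\,n/\log n$.*

The constant $\delta_0$ that we obtain is tiny. We have not determined whether $\Delta_{uni}(n,k)\to1/2$ for all $k=o(n/\log n)$, nor whether the factor $\log(1/\delta)$ is needed.

## Appendix A: Proof of Lemma 3

The members of $\mathcal H$ are the regions into which the hyperplanes $x^\perp$ cut $K$. In an open convex subset of $\mathbb R^q$, an arrangement has at most $2^q$ times as many faces, of all dimensions, as regions (cf. [16]). This follows by induction: a new hyperplane adds one region for each region induced on it, and at most two faces for each face induced on it. So it suffices to find $C^{-n}vT$ faces in $K$.

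We look for faces of dimension $j=2\lceil16n/\log n\rceil$. In this dimension, a loss of $n^{O(j)}$ is affordable. Put $p=n-j$.

**Lemma 6.** *With probability $1-o(1)$, a random $(p+1)\times n$ sign matrix $B$, with row space $V$, satisfies the following.*

*(a) Each row has distance at least $1$ from the span of $R$ and the other rows.*

*(b) At most $2^{n/2}$ cube points lie within $n^{-5}$ of $V+R$.*

*(c) The only cube points within $n^{-\sqrt n}$ of $V$ are the rows and their negatives.*

*Proof.* Part (a) follows from (B3). Write $B=(B'\ B'')$, where $B''$ has $j/2$ columns. The same estimate shows that, with probability $1-o(1)$, $\|\lambda^\top B'\|\ge\|\lambda\|_\infty$ for all $\lambda$.

Fix $\epsilon>0$ and a set $\mathcal Z$ of at most $4^n$ vectors $z=(z',z'')$. We claim that, with probability $1-o(1)$, every $z\in\mathcal Z$ within $\epsilon$ of $V$ is within $n^3\epsilon$ of the span of fewer than $\sqrt n$ rows.

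Condition on $B'$, and fix $\lambda_z$ with $\|\lambda_z^\top B'-z'\|\le\epsilon$ whenever one exists. If $\|\lambda^\top B-z\|\le\epsilon$, then $\|\lambda-\lambda_z\|_\infty\le2\epsilon$, and so $\|\lambda_z^\top B''-z''\|_\infty\le3n\epsilon$. When at least $\sqrt n$ entries of $\lambda_z$ exceed $3n\epsilon$ in modulus, (B2) bounds the probability of this by $n^{-j/8}\le2^{-4n}$. Otherwise, discarding the entries of $\lambda$ of modulus at most $4n\epsilon$ gives the required approximation. A union bound proves the claim.

For (b), suppose that a cube point is within $n^{-5}$ of $\lambda^\top B+\xi$, with $\xi\in R$. By (a), $\|\lambda\|_\infty\le\sqrt n+1$, so $\|\xi\|\le n^3$. The ball of radius $n^3$ in $R$ has an $n^{-5}$-net of size at most $(3n^8)^r\le2^n$. Apply the claim, with $\epsilon=2n^{-5}$, to the differences of cube points and net points. Our cube point is then within $1/2$ of one of at most $n^{\sqrt n}$ subspaces of dimension at most $r+\sqrt n$. By packing, each accounts for at most $(3\sqrt n)^{r+\sqrt n}$ cube points.

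For (c), apply the claim to the cube with $\epsilon=n^{-\sqrt n}$. By integrality of Gram determinants, the distance from a cube point to the span of fewer than $\sqrt n$ rows is either zero or at least $n^{-\sqrt n/2}$. So it is zero, and (B4) applies. ∎

Write $B$ as a $p\times n$ matrix $A$ followed by a row $x$. For a $1-o(1)$ fraction of $A$, the set $Q$ of those $x$ for which (a)–(c) hold has density $1-o(1)$. For such $A$, the space $E=\ker A$ has dimension $j$, and by (a) and (c) it determines the rows of $A$ up to order and sign. We obtain at least $2^{np}/(2^{p+1}p!)$ distinct spaces $E$. It remains to show that each $E\cap K$ contains at least $C^{-n}2^{nj}v$ faces of dimension $j$.

*A random point of $E\cap K$.* Let $E_0=E\cap R^\perp$, and let $E_1=P_ER$ be its orthogonal complement in $E$. If a unit vector $\xi\in R$ equals $\lambda^\top A+e$, then (a) gives $\|\lambda\|_\infty\le\|e\|$, whence $\|e\|\ge n^{-2}$. So $P_E:R\to E_1$ and its adjoint $P_R:E_1\to R$ have singular values in $[n^{-2},1]$.

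Let $\mathcal C\subseteq E_1$ be the preimage of $n^{-5}(\mathcal V\cap R)$ under $P_R$. It lies in $n^{-3}\mathbb B$, has volume at least $n^{-6r}v$, and contains a ball of radius $n^{-k-6}$ by Lemma 1. Let $w=u+g$, where $u$ is uniform in $\mathcal C$ and $g$ is an independent standard Gaussian in $E_0$. Then $w\in E\cap K$. Its density is log-concave and at most $n^{6r}/v$, and its covariance is at least $n^{-2k-14}I_E$ by (B6).

*Nearby hyperplanes point in almost all directions.* Put $\bar x=P_Ex$ and $\sigma_x=\|P_{E_0}x\|$. Remove from $Q$ the points with $\sigma_x^2<j/8$; by (B3), its density remains $1-o(1)$. Let $\tau=n^32^{-n}$. Since $|x\cdot u|\le n^{-5/2}$, every $x\in Q$ satisfies
$$p_x:=\Pr(|x\cdot w|\le\tau)=(1+O(n^{-5}))\frac{2\tau}{\sqrt{2\pi}\,\sigma_x}.$$
Define $\omega_x=\mathbb 1\{|x\cdot w|\le\tau\}/p_x$ and the operator $M=2^{-n}\sum_{x\in Q}\omega_x\bar x\bar x^\top$ on $E$. Since $\mathbb E(x\cdot e)^4\le3$ for unit $e$, Cauchy–Schwarz gives $\mathbb EM\succeq\frac34I_E$. We claim that
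$$\mathbb E\|M-\mathbb EM\|_F^2=4^{-n}\sum_{x,x'\in Q}(\bar x\cdot\bar x')^2\,(\mathbb E\,\omega_x\omega_{x'}-1)\le C.\tag{9}$$

Let $\gamma$ be the cosine of the angle between $P_{E_0}x$ and $P_{E_0}x'$. Bounding the bivariate Gaussian density by its maximum gives $\mathbb E\,\omega_x\omega_{x'}\le(1+O(n^{-5}))/\sqrt{1-\gamma^2}$. We split the pairs into four classes.

1. If $\gamma^2\le1/2$, then $\mathbb E\,\omega_x\omega_{x'}-1\le64(P_{E_0}x\cdot x')^2/j^2+O(n^{-5})$. Every projection $P$ of rank at most $j$ satisfies $\mathbb E(Px\cdot x')^4\le9j^2$. By Cauchy–Schwarz, these pairs contribute at most $C$.
2. Suppose that $\gamma^2>1/2$ and $\sigma_{x'}\sqrt{1-\gamma^2}>n^{-5}$. By Hoeffding's inequality, such pairs have density at most $2e^{-j/32}$. Each summand is at most $n^{O(1)}$.
3. Consider the remaining pairs with $x'\ne\pm x$. The number $\sigma_{x'}\sqrt{1-\gamma^2}$ is the distance from $x'$ to $V+R$, so by (b) they have density at most $2^{-n/2}$. By (c), $\bar x$ and $\bar x'$ span an area of at least $n^{-\sqrt n}$. Hence (B6) gives $\mathbb E\,\omega_x\omega_{x'}\le Cn^{2k+15+\sqrt n}\le2^{n/4}$.
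4. The pairs $x'=\pm x$ contribute at most $C2^{-n}n^{5/2}/\tau=o(1)$.

This proves (9). By Markov's inequality, with probability at least $0.8$, both $2^{-n}\sum_{x\in Q}\omega_x\le10$ and $M$ has at most $C_1$ eigenvalues below $1/2$. Here $C_1$ is an absolute constant.

*The cell of $w$ is small.* With probability $1-o(1)$, $w$ lies in the convex set $\Omega=\mathcal C+(E_0\cap\sqrt n\,\mathbb B)$. The $j$-dimensional faces in $E$ cut $\Omega$ into convex cells. Shrink each cell about its centroid by the factor $1-n^{-2}$. This changes volumes, and the density of $w$, by factors $1+O(1/n)$. So with probability $1-o(1)$, $w$ lies in the shrunken copy of its cell $P$.

On that event, (B6) gives $|x\cdot e|\le n^3|x\cdot w|$ for all cube points $x$ and all $e\in P$. Thus, with probability at least $1/2$, we have $e^\top Me\le10n^6\tau^2$ on $P$, and
$$\operatorname{Vol}_jP\le(10n^3\tau)^{j-C_1}(4\sqrt n)^{C_1}\le C^n2^{-nj}.$$
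Since the density of $w$ is at most $n^{6r}/v$, there are at least $C^{-n}2^{nj}v$ cells. ∎

## Appendix B: Proof of Lemma 4

Put $\rho(w)=\Pr(|w\cdot x|\le3)$ and $\tilde\rho(w)=\Pr(|w\cdot\tilde x|\le3)$. The difficulty lies in arithmetically structured $w$, for which $\rho(w)$ far exceeds $1/\|w\|$. The next lemma shows that lazy vectors gain a compensating factor on every such $w$ that we will meet.

**Lemma 7.** *There is an absolute constant $c_1>0$ such that, if $w\neq0$ and $\|Aw\|_\infty\le3$ for some nonsingular sign matrix $A$, then*
$$\tilde\rho(w)\ge c\,\rho(w)\,\big(\rho(w)\|w\|\big)^{c_1/\log n}.$$

*Proof.* Let $I(a)=\int_{-1}^1\prod_i|\cos\pi\theta w_i|^a\,d\theta$ and $\kappa=I(1/2)/I(1)\ge1$. The characteristic function of $w\cdot\tilde x$ is $\prod_i(1-\frac14\sin^2\pi\theta w_i)\ge\prod_i|\cos\pi\theta w_i|^{1/2}$. By (B7), $\rho\le CI(1)$ and $\tilde\rho\ge cI(1/2)$. It therefore suffices to show that $\rho\|w\|\le(2\kappa)^{C\log n}$.

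Let $\nu$ be the law of $Y=w\cdot x/2$, rounded toward zero. By (B7) and Hölder's inequality $I(1)\le I(1/2)^{6/7}I(4)^{1/7}$,
$$CI(1)\ge\|\nu\|_2^2\ge\|\nu*\nu\|_2^2=\max_a\nu^{*4}(a)\ge cI(4)\ge c\kappa^{-6}I(1).$$
So (B8) provides a set $\Gamma$ with $|\Gamma|\le\Lambda/\rho$ and the two other stated properties, where $\Lambda=(2\kappa)^C$.

Write $a\cdot\Gamma=\{a\gamma:\gamma\in\Gamma\}$. The set $\Gamma+2\cdot\Gamma\subseteq\Gamma+\Gamma+\Gamma$ is covered by $\Lambda^2$ translates of $\Gamma$. By induction, $\Gamma+2\cdot\Gamma+\dots+2^{b-1}\cdot\Gamma$ is covered by $\Lambda^{2b}$ translates.

Choose $N=2^b\in[n^2,2n^2)$, and let $Y_0,\dots,Y_{b-1}$ be independent copies of $Y$. Then $\sum_a2^aY_a=z\cdot w$, where $z$ is uniform on a translate of $\{0,\dots,N-1\}^n$. All the rounded $Y_a$ lie in the distinguished translate of $\Gamma$ with probability at least $\Lambda^{-b}$. Hence, for some $t$,
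$$\Pr(|z\cdot w-t|\le N)\ge\rho\,\Lambda^{-3b-1}.\tag{10}$$

For an upper bound, let $U$ be uniform in the half-open parallelepiped spanned by the rows of $A$, independently of $z$. Every translate of $\mathbb Z^n$ meets this parallelepiped in $|\det A|$ points, so $z+U$ has density at most $N^{-n}$. It lies in a cube of side $N+2n$, and $|U\cdot w|\le3n$. The left side of (10) is thus at most
$$N^{-n}(N+2n)^{n-1}\,\frac{2(N+3n)}{\|w\|_\infty}\le\frac{C\sqrt n}{\|w\|}.$$
Therefore $\rho\|w\|\le C\sqrt n\,\Lambda^{3b+1}\le(2\kappa)^{C\log n}$. ∎

**Lemma 8.** *Let $u\in R$ and $0<\|u\|\le n^k$. The probability that a random $n\times n$ sign matrix $A$ is nonsingular, is tight, and satisfies $\|Aw\|_\infty\le2$ for some $w\in u+R^\perp$, is at most $C^n\|u\|^{-r}\pi(\mathcal F)$.*

*Proof.* Let $\chi_w(B)$ be the indicator of $\|Bw\|_\infty\le3$, and let $t(B)$ be the indicator of tightness. For a matrix $B$ with $n-r$ rows, let $J(B)$ be the absolute determinant of its restriction to $R^\perp$. A change of variables gives
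$$\int_{u+R^\perp}J(B)\chi_w(B)\,dw\le6^n.\tag{11}$$

Let $W$ be the set of $w\in u+R^\perp$ that satisfy the hypothesis of Lemma 7. On the event in question, $\{w\in W:\chi_w(A)=1\}$ contains a translate of $\{e\in R^\perp:\|Ae\|_\infty\le1\}$. By (B5) and Cauchy–Binet, its volume is at least $1/\sum_IJ(A_I)$, where $I$ ranges over sets of $n-r$ rows. The probability is therefore at most
$$2^n\int_W\rho(w)^r\,\Psi(w)\,dw,\qquad\Psi(w)=\mathbb E[J(B)\chi_w(B)t(B)],\tag{12}$$
where $B$ is a random sign matrix with $n-r$ rows. By (11), the region $\rho(w)\le1/\|u\|$ contributes at most $12^n\|u\|^{-r}\pi(\mathcal F)$.

Now suppose that $\rho(w)>1/\|u\|$. Since $\|w\|\ge\|u\|$, Lemma 7 gives $\tilde\rho\ge c\rho\ge c2^{-c_0n}$. Let $\tilde B$ have $q=\lfloor n/2\rfloor$ independent lazy rows, and let $\operatorname{vol}\tilde B$ be the $q$-dimensional volume spanned by their projections to $R^\perp$. This is the product of the distances from each row to the span of $R$ and the preceding rows. By (B3), for $c_0$ small enough,
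$$\mathbb E[\chi_w(\tilde B)\operatorname{vol}\tilde B]\ge\big(c\sqrt n\,(\tilde\rho-2e^{-cn})\big)^q\ge(c\sqrt n\,\tilde\rho)^q.$$

We also have the exchange inequality
$$J(B)\operatorname{vol}\tilde B\le n^{q/2}\sum_{|I|=n-r-q}J(\tilde B,B_I),$$
where $(\tilde B,B_I)$ is the stacked matrix. To see this when $\operatorname{vol}\tilde B>0$, take an orthonormal basis of $R^\perp$ whose first $q$ vectors span the projected rows of $\tilde B$. Expand $\det B$ along the first $q$ columns, and bound the minors in those columns by $n^{q/2}$.

Multiply the exchange inequality by $\chi_w(B)\chi_w(\tilde B)t(B)$ and take expectations. This yields
$$\Psi(w)\le C^n(\rho/\tilde\rho)^q\,\tilde\Psi(w),\qquad\tilde\Psi(w)=\mathbb E[J(\tilde B,B')\chi_w(\tilde B,B')t(B')],$$
where $B'$ has $n-r-q\ge n/3$ random sign rows. By (11), $\int\tilde\Psi\le6^n\pi(\mathcal F)$. Finally, Lemma 7 gives
$$\rho^r(\rho/\tilde\rho)^q\le C^n\|u\|^{-r}\,(\rho\|u\|)^{\,r-c_1q/\log n}\le C^n\|u\|^{-r},$$
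provided that $c_0\le c_1/3$. Substituting in (12) completes the proof. ∎

*Proof of Lemma 4.* Let $\mathcal N$ be a maximal $n^{-1/2}$-separated subset of $U_1\cup U_2$, where
$$U_1=\{u\in R:\ y_i\,u\cdot x_i\ge1\ \forall i,\ \|u\|\le n^k\},\qquad U_2=\{u\in K\cap R:\|u\|=n^k\}.$$
Suppose that $Aw_h=\mathbf 1$ with $h\in\mathcal F$. After scaling $w_h$ down if necessary, its projection to $R$ lies in $U_1\cup U_2$. Moving this projection to the nearest $u\in\mathcal N$ produces $w\in u+R^\perp$ with $\|Aw\|_\infty\le2$. By (1) and Lemma 8,
$$|\mathcal F|\le C^nT\,\pi(\mathcal F)\sum_{u\in\mathcal N}\|u\|^{-r}.$$

Norms in $U_1$ lie in $[n^{-1/2},n^k]$, which is covered by at most $n$ ranges $[a,2a)$ with $a\ge n^{-1/2}$. The open balls of radius $1/(2\sqrt n)$ about the points of $\mathcal N\cap U_1$ in one range are disjoint and lie in $K\cap3a\mathbb B$. So there are at most $(6a\sqrt n)^rv$ such points. The same bound, with $a=n^k$, holds for $\mathcal N\cap U_2$ after translating the balls by $u^*$ from Lemma 1. Hence the sum is at most $(n+1)(6\sqrt n)^rv\le C^nv$. ∎

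## Appendix C: Proof of Lemma 5

Fix a small $\epsilon=2^{-m}$. For a Boolean function $g$, let $\hat g=\mathbb E[g(x)x]$ be its vector of Chow parameters. Let $\phi$ be the standard normal density.

We first show that if $\eta\le\epsilon/2$ is small enough in terms of $\epsilon$, then every $g(x)=\operatorname{sign}(z\cdot x+t)$, with $z$ an $\eta$-regular unit vector and $|t|\le1/\epsilon$, satisfies
$$\|\hat g\|\ge\phi(1/\epsilon),\qquad\big\|\hat g/\|\hat g\|-z\big\|\le\epsilon^2/2.\tag{13}$$
Here $o(1)$ refers to $\eta\to0$, uniformly in the dimension. By (B1),
$$\hat g\cdot z=\mathbb E|z\cdot x+t|-t\,\mathbb Eg=2\phi(t)+o(1),$$
and $\|\hat g\|_\infty\le\Pr(|z\cdot x+t|\le2\eta)=O(\eta)$. Thus $z'=\hat g/\|\hat g\|$ is $o(1)$-regular, and (B1) also gives
$$\|\hat g\|=\hat g\cdot z'\le\mathbb E|z'\cdot x+t|-t\,\mathbb Eg=2\phi(t)+o(1).$$
Hence $z\cdot z'=1-o(1)$, which proves (13).

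Fix such an $\eta$, and take $s$ from Lemma 2. Let $B$ be a random sign matrix with $q=\lceil n/3\rceil$ rows. By (B3), $\|B\|\le\sqrt q/(4\epsilon)$ except with probability $e^{-cn/\epsilon^2}$. Under this bound, for every vector $e$,
$$|a\cdot e|\le\|e\|/(2\epsilon)\quad\text{for at least half of the rows }a.\tag{14}$$

Suppose that $Bw=\mathbf 1$, where $w=w_h$ and $h\in\mathcal F$, and decompose $w=w_L+w'$ by Lemma 2. The function $h$ depends on a variable outside $L$, and $|w\cdot x|\ge1$ everywhere, so $\|w'\|\ge1$. We show that at least half of the rows lie in one of $n^{O_\epsilon(1)}$ sets of density $O(\epsilon)$, from a list that depends only on $f$ and $\epsilon$.

*Case 1: (2) holds.* The set $\{x:|w_L\cdot x|\le\|w'\|/\epsilon\}$ has density at most $\epsilon$. Since $w_L\cdot a=1-w'\cdot a$ for each row $a$, it contains half of the rows by (14). It depends on at most $s$ coordinates, so there are at most $n^s2^{2^s}$ possibilities for it.

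*Case 2: (2) fails.* Then $z=w'/\|w'\|$ is $\eta$-regular, and some assignment to the coordinates in $L$ restricts $h$ to a function $g$ as in (13). The same restriction $f'$ of $f$ has $d(f',g)\le2^s\delta$, so $\|\hat f'-\hat g\|\le2\sqrt{2^s\delta}$ by Bessel's inequality. If $\delta$ is small enough, then $u=\hat f'/\|\hat f'\|$ is within $\epsilon^2$ of $z$. This vector is $\epsilon$-regular and supported outside $L$, and there are $n^{O(s)}$ possibilities for the pair $(L,u)$.

Every row satisfies $a\cdot z=(1-w_L\cdot a)/\|w'\|$, and the right side depends only on $a_L$. Round this function of $a_L$ to the nearest multiple of $\epsilon$ in $[-n,n]$, and call the result $b(a_L)$. There are at most $(3n/\epsilon)^{2^s}$ possible functions $b$. By (14) with $e=u-z$, half of the rows lie in $\{x:|u\cdot x-b(x_L)|\le\epsilon\}$. By (B1), this set has density at most $C\epsilon$.

A union bound over the sets from both cases gives
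$$\pi(\mathcal F)\le e^{-cn/\epsilon^2}+n^{O_\epsilon(1)}\,2^q\,(C\epsilon)^{q/2}.$$
This is at most $M^{-n}$ when $\epsilon$ is small enough in terms of $M$ and $n$ is large. ∎
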